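\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\comp}{complexity}
\DeclareMathOperator{\dep}{depth}

\title{Analysis of Deep Neural Networks for Parametric PDEs without Decay:\\
Optimal Dimension-Free Approximation Rates}
\author{Claude}
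\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deep ReLU networks approximate the scalar outputs of uniformly well-posed
affine-parametric equations with polynomial nonlinearities at an algebraic mean-square rate.
The rate depends neither on the number of independent parameters nor on their distributions,
and no decay in the importance of the parameters is assumed. For equations of degree $q$ with
small fluctuations we find the optimal rate: up to logarithms, it is
$(\text{complexity}\times\text{depth})^{-1/(2q+2)}$. For the diffusion equation in this regime,
the optimal complexity for accuracy $\epsilon$ is $\epsilon^{-2}$ up to logarithms. In contrast,
best $M$-term polynomials have no algebraic rate on this class of equations, and networks have
none on the class of analytic functions with the same coefficient bounds.
\end{abstract}

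\noindent\textbf{Keywords:} Deep Neural Networks, Parametric PDEs, Curse of Dimensionality,
Model Reduction

\section{Introduction}

We construct deep neural networks for quantities of interest of parametric PDEs in which all $d$
parameters may be equally important. The size of these networks is polynomial in the inverse
accuracy and independent of $d$. Our starting point is the work of Daws and Webster \cite{DW},
who emulate the quasi-optimal $M$-term polynomials of \cite{TWZ} to obtain the rate
$M\exp(-(\kappa M)^{1/d})$ with complexity $O(M^{1+2/d})$. This rate degenerates as $d$ grows.
Their analysis uses only analyticity and bounds on the polynomial coefficients, and they note
that many functions besides PDE solutions have these properties. We show that the difference
between analytic functions and solutions of equations decides whether a dimension-free algebraic
rate exists. Let $\Gamma=[-1,1]^d$.

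\begin{assumption}\label{as:main}
Let $V,H'$ be separable complex Hilbert spaces and let $E_1,\dots,E_d$ be orthogonal projections
in $H'$ with sum $I$. The target is $u(\y)=\re\langle U(\y),g\rangle$, where $U:\Gamma\to V$ is a
continuous solution of
\begin{equation}\label{eq:general}
  \mathcal A(U)+S\sum_{i=1}^d y_iE_i\,\mathcal R(U)=0,
\end{equation}
and the following hold for an integer $q\ge1$ and a number $K\ge1$.
\begin{enumerate}
\item $\mathcal A:V\to V$ and $\mathcal R:V\to H'$ are polynomial maps of degree at most $q$, and
$S:H'\to V$ is linear. The norms of $S$, of $g$, and of the multilinear coefficients of
$\mathcal A$ and $\mathcal R$ are at most $K$.
\item For each $\y\in\Gamma$ we have $\|U(\y)\|\le K$, and the linearization of
\eqref{eq:general} at $U(\y)$ has an inverse of norm at most $K$.
\end{enumerate}
\end{assumption}

The model example is the Dirichlet problem
\begin{equation}\label{eq:diffusion}
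  -\operatorname{div}\Big(a_0\Big(1+\sum_{i=1}^d y_i\psi_i\Big)\nabla U\Big)=f,
  \qquad \sum_{i=1}^d|\psi_i(x)|\le\vartheta<1,
\end{equation}
on a bounded domain, with real $\psi_i$ and with $a_0$ bounded above and away from zero. Give
$V=H^1_0$ the norm $\|a_0^{1/2}\nabla U\|_{L^2}$. Put
$\mathcal R(U)=(|a_0\psi_i|^{1/2}\nabla U)_{i}$, and let $S$ be the adjoint of
$v\mapsto(\sgn(\psi_i)|a_0\psi_i|^{1/2}\nabla v)_i$. Then $q=1$, and $K$ depends only on
$\vartheta$ and the norms of $f$ and $g$. For instance, each $\psi_i$ can be $\vartheta$ times the
indicator of one cell of an arbitrary measurable partition. The same factorization applies in two
or three space dimensions when $U^3$ is added to the left side ($q=3$). It also applies to the
stationary Navier--Stokes equations with random viscosity and small force ($q=2$).

The parameters are independent with an arbitrary law $\mu=\mu_1\otimes\dots\otimes\mu_d$ on
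$\Gamma$, and the error $\epsilon$ is measured in $L^2(\mu)$. No constant in this paper depends
on $d$ or $\mu$. We prove the following.
\begin{enumerate}
\item Under Assumption \ref{as:main}, complexity $C\epsilon^{-s}$ suffices, where $C$ and $s$
depend only on $q$ and $K$ (Theorem \ref{thm:general}).
\item For small fluctuations, the optimal product of complexity and depth is
$\epsilon^{-2(q+1)}$ up to logarithms (Theorems \ref{thm:main} and \ref{thm:lower}). For
\eqref{eq:diffusion} with $\vartheta<1/10$, the optimal complexity is $\epsilon^{-2}$ up to
logarithms (Corollary \ref{cor:diffusion}).
\item The hypotheses of \cite{DW} imply no dimension-free algebraic rate for networks
(Corollary \ref{cor:analytic}). Best $M$-term polynomials have no such rate even for the linear
Schr\"odinger equation, where networks of complexity $\epsilon^{-2}$ suffice up to logarithms
(Proposition \ref{prop:schrodinger}).
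\end{enumerate}

As in \cite{DW}, we split the error through an intermediate approximation,
\[
  \|u-u_{NN}\|\le\|u-u_r\|+\|u_r-u_{NN}\|.
\]
Here $u_r$ is a combination of outputs of equations with at most $r$ unknowns. The difficulty is
that the solutions $U(\y)$ need not lie near any space of low dimension. The error in the output,
however, is the pairing of the discarded part of $U(\y)$ with a dual solution. If the parameters
are distributed on circles in the complex plane, these two factors behave as though they were
independent, and their pairing is of order $r^{-1/2}$. A coupling of harmonic measures transfers
this estimate to real parameters.

\subsection{Context and Related Works}

For fixed $d$, sub-exponential rates for polynomials and networks are given in \cite{TWZ,DW,OSZ}.
Dimension-free algebraic rates for polynomials were obtained in \cite{CDS} when
$(\|\psi_i\|_{L^\infty})_i\in\ell^p$ for some $p<1$. They were extended to nonlinear equations in
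\cite{CCS} and to networks in \cite{SZ}; see \cite{SWZ} for a recent account. In \cite{BCM} the
hypothesis is relaxed to $\|\sum_i\rho_i|\psi_i|\|_{L^\infty}<1$ with $(\rho_i^{-1})_i\in\ell^p$
for some $p<\infty$. These results concern the whole solution, and all of them require the
$\psi_i$ to decay. The networks of \cite{KPRS} solve a reduced equation, as ours do. Their size is
governed by the dimension of a reduced basis, which has no bound independent of $d$ in our
setting. Other function classes on which networks outperform dictionaries are constructed in
\cite{EP}.

Without decay, the closest results we know come from Boolean analysis. For random signs,
truncation of the degree and the junta theorem of \cite{DFKO} give a polynomial with
$\exp(O(\log^2(1/\epsilon)))$ terms. When $q=1$, the terms of the Neumann series have the form of
the amplitudes of quantum query algorithms studied in \cite{ABP,BSW}. The approximants in
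\cite{BSW} are decision trees whose depth, rather than size, is polynomial.

Several of our tools are standard. Truncation with block diagonal Gramians comes from control
theory \cite{BDG}, and dual representations of the output error are surveyed in \cite{BR}. We use
multilevel Monte Carlo sampling \cite{Heinrich} in an existence proof, in the manner of Maurey's
lemma. Trading size for depth by bit extraction is due to \cite{BMM,Yar18}. Our lower bounds use
the pseudo-dimension method of \cite{MR} and the multilinear forms of Bohnenblust and Hille
\cite{BH}. The new ingredients are Lemmas \ref{lem:reduction} and \ref{lem:coupling} and their
combination.

\subsection{Outline of Paper}

Section \ref{sec:reduced} introduces a normal form for the equation and constructs $u_r$.
Section \ref{sec:network} builds the network, removes the smallness condition and proves the
lower bounds. Two proofs are deferred to the appendices.

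\section{Reduced approximations of parametric equations}\label{sec:reduced}

\subsection{Normal form and coefficient bounds}

\begin{definition}
Let $0<\theta<1$. A \emph{$(q,\theta)$-system} consists of a separable complex Hilbert space $H$,
orthogonal projections $E_0,\dots,E_d$ with sum $I$, a vector $g$ with $\|g\|\le1$, and a map
\[
  F(x)=f+\sum_{j=1}^qB_j(x,\dots,x),\qquad \|f\|+\sum_{j=1}^q j\|B_j\|\le\theta,
\]
where $B_j:H^j\to H$ is $j$-linear. Some $E_i$ may vanish. The \emph{dimension} of the system is
$\dim H$.
\end{definition}

On the closed unit ball, $\|F\|\le\theta$ and $\|DF\|\le\theta$. Hence, for $\z\in\mathbb C^d$ with
$|\z|_\infty<1/\theta$, the equation
\begin{equation}\label{eq:system}
  x=Y(\z)F(x),\qquad Y(\z)=E_0+\sum_{i=1}^dz_iE_i,
\end{equation}
has a unique solution $x(\z)$ in that ball. It is holomorphic in $\z$, being a locally uniform
limit of fixed point iterates. We call $G(\z)=\langle x(\z),g\rangle$ the \emph{output} of the
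system. Let $\Q(q,\theta)$ be the class of all functions $u=\re G$ on $\Gamma$, for all $d$.

Such a $u$ has the holomorphic extension $\frac12(G(\z)+\overline{G(\bar\z)})$, which is bounded
by $1$. By Cauchy's estimate its Taylor coefficients satisfy
\begin{equation}\label{eq:coeff}
  |c_{\bm\nu}|\le e^{-b(\bm\nu)},\qquad b(\bm\nu)=|\bm\nu|_1\log(1/\theta).
\end{equation}
Thus $u$ meets the hypotheses of \cite{DW}, with a bound $b$ that does not depend on $q$.

In Section \ref{sec:large} we show that every equation \eqref{eq:general} takes this form once
its fluctuations are scaled down by a factor depending on $q$ and $K$. For linear equations the
relation is explicit.

\begin{lemma}\label{lem:linear}
Let $\mathcal K$ be a linear operator of norm at most $1$ on a separable space
$L^2(\mathcal D;\mathbb C^m)$. Let $\psi_i$ be real functions with
$\sum_i|\psi_i|\le\vartheta<\theta$, and let $\|f\|,\|g\|\le1$. If
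$U=f+\mathcal K(\sum_iy_i\psi_i)U$, then $c\re\langle U,g\rangle\in\Q(1,\theta)$ for some
$c=c(\vartheta,\theta)>0$.
\end{lemma}

\begin{proof}
The maps $Tv=(|\psi_i/\vartheta|^{1/2}v)_i$ and
$Sx'=\sum_i\sgn(\psi_i)|\psi_i/\vartheta|^{1/2}x'_i$ have norm at most $1$. Choose $\eta>0$ with
$(1+\eta^2)^{1/2}(\eta+\vartheta)\le\theta$. On $L^2\oplus(L^2)^d$, with the coordinate
projections, put $F(x_0,x')=(\eta v,Tv)$, where $v=\eta f+\vartheta\mathcal KSx'$. The solution
of \eqref{eq:system} has $v=\eta U$ and $x_0=\eta^2U$.
\end{proof}

The lemma covers \eqref{eq:diffusion}. The unknown is then $a_0^{1/2}\nabla U$, and $-\mathcal K$
is the orthogonal projection onto $a_0^{1/2}\nabla H^1_0$.

\subsection{Useful Estimates}

For $w\in[-1,1]$ let $\omega_w$ be the harmonic measure on the circle $|z|=6$ seen from $w$. It
is the image of the uniform measure on $|\zeta|=1$ under
\[
  m_w(\zeta)=6\,\frac{\zeta+w/6}{1+w\zeta/6}.
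\]
For $\w\in\Gamma$ put $\omega_{\w}=\bigotimes_i\omega_{w_i}$. With respect to this measure, every
system is close to a small one.

\begin{lemma}\label{lem:reduction}
Let $G$ be the output of a $(q,\frac1{10})$-system, let $\w\in\Gamma$ and let $r\in\mathbb N$.
There is a $(q,\frac1{10})$-system of dimension at most $r$ whose output $\tilde G$ satisfies
\[
  \|G-\tilde G\|_{L^2(\omega_{\w})}\le Cr^{-1/2}
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Substitute $z_i=m_{w_i}(\zeta_i)$ and put $\rho=10/7$, so that $\rho^2>2$. For
$|\bm\zeta|_\infty\le\rho$,
\[
  |z_i|\le6\,\frac{\rho-1/6}{1-\rho/6}=\frac{159}{16}<10.
\]
All functions of $\bm\zeta$ below are therefore holomorphic near this closed polydisc. For such a
function $\xi=\sum_\alpha\xi_\alpha\bm\zeta^\alpha$ with values in a Hilbert space, Parseval's
identity gives
\begin{equation}\label{eq:parseval}
  \sum_\alpha\rho^{2|\alpha|}\|\xi_\alpha\|^2\le\sup_{|\bm\zeta|_\infty\le\rho}\|\xi(\bm\zeta)\|^2 .
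\end{equation}

\emph{Choice of the subspace.} Define
\[
  \xi_0=F(x(\z)),\qquad \xi_i=(z_i-w_i)E_i\xi_0\quad(1\le i\le d).
\]
Then $\sum_{i=0}^d\|\xi_i\|^2\le(1+11^2)/100\le2$. Since $m_w(0)=w$, the Taylor coefficient
$\xi_{i,\alpha}$ vanishes when $i\ge1$ and $\alpha_i=0$. By \eqref{eq:parseval}, the traces of
the positive operators
\[
  C_i=\sum_\alpha\rho^{2|\alpha|}\langle\,\cdot\,,\xi_{i,\alpha}\rangle\,\xi_{i,\alpha},
  \qquad 0\le i\le d,
\]
add up to at most $2$. Let $P_i$ project onto the eigenspaces of $C_i$ with eigenvalues greater
than $2/r$. The ranks of the $P_i$ add up to at most $r$, and every bounded linear functional
$\lambda$ satisfies
\begin{equation}\label{eq:tail}
  \sum_\alpha\rho^{2|\alpha|}\big|\lambda\big((I-P_i)\xi_{i,\alpha}\big)\big|^2
  \le\frac2r\|\lambda\|^2 .
\end{equation}
For $i\ge1$ we have $P_i\le E_i$. Hence $P=P_1+\dots+P_d$ is an orthogonal projection that
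commutes with every $Y(\z)$. Let $\Pi$ project onto the sum of the ranges of $P_0,\dots,P_d$.

\emph{The reduced system.} Put $R=P+Y(\w)(\Pi-P)$. The two summands act on orthogonal subspaces
and have orthogonal ranges, so $\|R\|\le1$. On the range of $\Pi$, take the projections
$\Pi-P,P_1,\dots,P_d$, the map $\Pi F(R\,\cdot)$ and the vector $R^*g$. This is a
$(q,\frac1{10})$-system of dimension at most $r$. Let $\tilde x$ be the image of its solution
under $R$. Then $\|\tilde x\|\le1$, $\tilde G=\langle\tilde x,g\rangle$, and
\[
  \tilde x=\tilde YF(\tilde x),\qquad
  \tilde Y=Y(\z)P+Y(\w)(\Pi-P),\qquad\|\tilde Y\|\le\frac{159}{16}.
\]

\emph{The error.} Let $J=\int_0^1DF(\tilde x+t(x-\tilde x))\,dt$, so that $\|J\|\le1/10$.
Subtracting the two equations gives $(I-\tilde YJ)(x-\tilde x)=(Y(\z)-\tilde Y)\xi_0$. Moreover,
\[
  Y(\z)-\tilde Y=(Y(\z)-Y(\w))(I-P)+Y(\w)(I-\Pi).
\]
The functional $\ell=\langle(I-\tilde YJ)^{-1}\,\cdot\,,g\rangle$ is holomorphic in $\bm\zeta$ and
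has norm at most $160$. Put $\ell_0=\ell\,Y(\w)(I-\Pi)$ and $\ell_i=\ell E_i$ for $i\ge1$. Since
$I-\Pi=(I-\Pi)(I-P_0)$, we obtain
\[
  G-\tilde G=\sum_{i=0}^d\ell_i\big((I-P_i)\xi_i\big),\qquad
  \sum_{i=0}^d\|\ell_i\|^2\le2\cdot160^2 .
\]
The coefficient of $\bm\zeta^\nu$ in $G-\tilde G$ is
\[
  e_\nu=\sum_{i=0}^d\ \sum_{\alpha+\beta=\nu}\ell_{i,\beta}\big((I-P_i)\xi_{i,\alpha}\big).
\]
Only $i=0$ and the indices with $\nu_i\ge1$ contribute, and there are at most $2^{|\nu|}$ choices
of $\alpha$. The number of nonzero terms is thus at most
$(|\nu|+1)2^{|\nu|}\le C\rho^{2|\nu|}$, whatever the value of $d$. By the Cauchy--Schwarz
inequality, \eqref{eq:tail} and \eqref{eq:parseval},
\[
  \sum_\nu|e_\nu|^2
  \le C\sum_{i,\alpha,\beta}\rho^{2|\alpha|+2|\beta|}
      \big|\ell_{i,\beta}\big((I-P_i)\xi_{i,\alpha}\big)\big|^2
  \le\frac{2C}{r}\sum_{i,\beta}\rho^{2|\beta|}\|\ell_{i,\beta}\|^2\le\frac{C'}r .
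\]
The left side equals $\|G-\tilde G\|^2_{L^2(\omega_{\w})}$.
\end{proof}

The value $G(\y)$ is the mean of $G$ under $\omega_{\y}$, while the reduced system is accurate
under $\omega_{\w}$. The next lemma provides one random variable that has both of these as
conditional laws, with $\w$ independent of $\y$.

\begin{lemma}\label{lem:coupling}
For each probability measure $\mu_i$ on $[-1,1]$ there is a continuous map
$Z_i:[-1,1]^2\times[0,1]\to\{|z|=6\}$ with the following properties. Here $t$ is uniform on
$[0,1]$ and independent of the other random argument.
\begin{enumerate}
\item If $y$ is fixed and $w\sim\mu_i$, then $Z_i(y,w,t)\sim\omega_y$.
\item If $w$ is fixed and $y\sim\mu_i$, then $Z_i(y,w,t)\sim\omega_w$.
\item Each function $y\mapsto Z_i(y,w,t)$ has a bounded holomorphic extension to a neighborhood
of $[-1,1]$. The neighborhood and the bound are absolute.
\end{enumerate}
\end{lemma}

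\begin{proof}
With respect to $d\phi/2\pi$, the angle of a point drawn from $\omega_s$ has the density
\[
  p_s(\phi)=1+2\sum_{n\ge1}(s/6)^n\cos n\phi\in\big[\tfrac57,\tfrac75\big].
\]
Consequently
\[
  p_{y,w}=p_y+p_w-\int p_s\,d\mu_i(s)\ \ge\ \frac{10}7-\frac75=\frac1{35}
\]
is a probability density. Its mean over $w\sim\mu_i$ is $p_y$, and its mean over $y\sim\mu_i$ is
$p_w$. Define $\Phi$ by $\int_0^\Phi p_{y,w}\,d\phi=2\pi t$ and put $Z_i=6e^{\ii\Phi}$. This
gives the first two properties. The function $p_{y,w}(\phi)$ is holomorphic and uniformly bounded
for complex $|y|<2$ and $|\im\phi|<1$, and it is at least $1/35$ for real $\phi$ and
$y\in[-1,1]$. The implicit function theorem therefore gives the third property with absolute
constants.
\end{proof}

We write $\bm Z(\y,\w,\bm t)=(Z_i(y_i,w_i,t_i))_{i\le d}$.

\begin{proposition}\label{prop:sum}
Let $u\in\Q(q,\frac1{10})$ and $r=2^n\ge2$. There is a function
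\begin{equation}\label{eq:ur}
  u_r(\y)=\re\sum_k\lambda_k\,G_k\big(\bm Z(\y,\w_k,\bm t_k)\big)
  \quad\text{with}\quad \|u-u_r\|_{L^2(\mu)}^2\le\frac{C(n+1)}r .
\end{equation}
The sum has at most $4r$ terms, $|\lambda_k|\le1$, and $G_k$ is the output of a
$(q,\frac1{10})$-system of dimension $r_k\le r$. Moreover, $\sum_kr_k\le2r(n+1)$.
\end{proposition}

\begin{proof}
Let $u=\re G$. For $0\le l\le n$, let $G_l^{\w}$ be given by Lemma \ref{lem:reduction} with
dimension at most $2^l$, and put $G^{\w}_{-1}=0$. Outputs are bounded by $1$, and $\omega_{\w}$ is
continuous in total variation. After doubling $C$, the choice made at $\w$ is therefore valid
near $\w$. By compactness we may take $\w\mapsto G_l^{\w}$ constant on the cells of a finite Borel
partition.

Draw $\w\sim\mu$ and, independently, $\bm t$ uniformly from $[0,1]^d$. Set
\[
  \Delta_l(\y)=(G_l^{\w}-G_{l-1}^{\w})\big(\bm Z(\y,\w,\bm t)\big).
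\]
The second property in Lemma \ref{lem:coupling} gives
\[
  \E\|\Delta_l\|^2_{L^2(\mu)}=\E\|G_l^{\w}-G^{\w}_{l-1}\|^2_{L^2(\omega_{\w})}\le C2^{-l}.
\]
The first property and Poisson's formula in each variable give $G(\y)=\E\,G(\bm Z(\y,\w,\bm t))$.
By Jensen's inequality and the second property again,
\[
  \Big\|G-\sum_{l=0}^n\E\Delta_l\Big\|^2_{L^2(\mu)}
  \le\E\|G-G_n^{\w}\|^2_{L^2(\omega_{\w})}\le\frac Cr .
\]
Replace $\E\Delta_l$ by the average of $2^{n-l}$ copies of $\Delta_l$, all copies being
independent. Each level adds at most $C2^{-l}/2^{n-l}=C/r$ to the expected squared error. Hence
some realization satisfies \eqref{eq:ur}. Level $l$ uses at most $2\cdot2^{n-l}$ systems of
dimension at most $2^l$, which gives the remaining claims.
\end{proof}

\section{Construction and Analysis of the Network}\label{sec:network}

A network is a directed acyclic graph. Each node other than an input computes an affine function
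of its predecessors, possibly followed by $\sigma(t)=\max(t,0)$. Its \emph{complexity} is the
number of weights and biases, that is, of edges and non-input nodes. Its \emph{depth} is the
length of the longest path. Since $t=\sigma(t)-\sigma(-t)$, requiring $\sigma$ at all hidden
nodes changes these numbers by at most a constant factor.

\subsection{The optimal network}

We need three building blocks. The first two are known.

\begin{lemma}[\cite{Yar17,OSZ}]\label{lem:known}
Let $0<\delta<1/2$. Multiplication on $[-1,1]^2$ is approximated with uniform error $\delta$ by a
network of complexity $O(\log(1/\delta))$. The real and imaginary parts of a bounded holomorphic
function on a neighborhood of $[-1,1]$ are approximated on $[-1,1]$ with uniform error $\delta$
by networks of complexity $O(\log^2(1/\delta))$. The last constant depends only on the
neighborhood and the bound.
\end{lemma}

The third trades complexity for depth in a matrix product. Its proof is in Appendix
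\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
Let $A\in[-1,1]^{m\times n}$, $h\in\mathbb N$ and $0<\delta<1/2$, and put $L=\log(mn/\delta)$.
For every probability measure on $[-1,1]^n$ there is a network that computes all entries of $Ax$
with error at most $\delta$, for $x$ outside a set of measure at most $\delta$. Its complexity is
$O(mn/h+(m+n)L)$ and its depth is $O(hL)$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $u\in\Q(q,\frac1{10})$, let $\mu$ be a product probability measure on $\Gamma$, and let
$0<\epsilon<1/2$. For every integer $1\le h\le\epsilon^{-2\lfloor(q+1)/2\rfloor}$ there is a
network with $\|u-u_{NN}\|_{L^2(\mu)}\le\epsilon$ and
\[
  \comp(u_{NN})\le\frac Ch\,\epsilon^{-2(q+1)}\log^{q+4}\frac1\epsilon,\qquad
  \dep(u_{NN})\le Ch\log^2\frac1\epsilon .
\]
The constant $C$ depends only on $q$.
\end{theorem}

\begin{proof}
We emulate each term of \eqref{eq:ur} by a subnetwork. All blocks from Lemmas \ref{lem:known} and
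\ref{lem:matrix} are used with $\delta=r^{-C_0}$, for a sufficiently large $C_0=C_0(q)$. Their
inputs, after a fixed rescaling if needed, are clipped to $[-1,1]$.

Fix a term, and let $n\le r$ be the dimension of its system. In an orthonormal basis adapted to
the projections, $Y(\bm Z)$ is a diagonal $n\times n$ matrix. Each diagonal entry is either $1$
or a function $Z_i$ of a single input $y_i$. By Lemmas \ref{lem:coupling} and \ref{lem:known},
these entries are computed with complexity $O(n\log^2r)$ and depth $O(\log^2r)$.

The subnetwork then iterates $x\mapsto Y(\bm Z)F(x)$, starting from $0$. This map has Lipschitz
constant at most $3/5$ on the unit ball, and sends that ball into the ball of radius $3/5$.
Suppose each step is carried out with Euclidean error at most $r^{-2}/10$. Then the iterates stay
in the unit ball, and $O(\log r)$ steps give the output with error at most $r^{-2}$.

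To carry out one step, put $a=\lceil(q+1)/2\rceil$, $b=\lfloor(q+1)/2\rfloor$ and
$\hat x=(1,\re x,\im x)$. Each of the $2n$ real components of $F$ can be written as
\[
  F_j(x)=\sum_{\beta}\hat x^{\beta}\sum_{\alpha}A_{(j,\beta),\alpha}\,\hat x^{\alpha},
  \qquad |A_{(j,\beta),\alpha}|\le1.
\]
Here $\alpha$ and $\beta$ run over tuples of $a$ and $b-1$ coordinates, and $\hat x^\alpha$,
$\hat x^\beta$ are the corresponding products. The matrix $A$ has $O(n^b)$ rows and $O(n^a)$
columns. A step thus needs $O(n^a)$ multiplications and one product with $A$. For the latter we
use Lemma \ref{lem:matrix}, taking as the measure the law under $\mu$ of the input supplied by
the part of the network already built. One step has complexity $O(n^{q+1}/h+n^a\log r)$ and depth
$O(h\log r)$.

Place the subnetworks in parallel, add their outputs with the weights $\lambda_k$, and clip the
result to $[-1,1]$. This defines $u_{NN}$. The exceptional sets from Lemma \ref{lem:matrix} have
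total measure at most $1/r$. Since $|u|\le1$,
\[
  \|u-u_{NN}\|_{L^2(\mu)}\le\|u-u_r\|_{L^2(\mu)}+\frac4r+\frac2{\sqrt r}
  \le C\sqrt{\frac{\log r}r}.
\]
Because $r_k\le r$ and $\sum_kr_k\le Cr\log r$, we have
\[
  \comp(u_{NN})\le C\Big(\frac{r^{q+1}}h+r^a\Big)\log^3r,\qquad \dep(u_{NN})\le Ch\log^2r.
\]
Choose $r\ge\epsilon^{-2}$ of order $\epsilon^{-2}\log(1/\epsilon)$ so that the error is at most
$\epsilon$. Then $h\le r^b$, so $r^a\le r^{q+1}/h$, and the theorem follows.
\end{proof}

For $h=1$ the matrix $A$ can be applied directly, and no bit extraction is needed.

\subsection{Large fluctuations}\label{sec:large}

\begin{theorem}\label{thm:general}
Let $u$ satisfy Assumption \ref{as:main}, let $\mu$ be a product probability measure on $\Gamma$,
and let $0<\epsilon<1/2$. There is a network of complexity at most $C\epsilon^{-s}$ and depth at
most $C\log^2(1/\epsilon)$ with $\|u-u_{NN}\|_{L^2(\mu)}\le\epsilon$. The constants $C$ and $s$
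depend only on $q$ and $K$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:main} to $u(t\y)$ for small $t$ and extrapolate to $t=1$. All constants
depend only on $q$ and $K$.

\emph{Small $t$.} Let $U_0=U(\bm0)$ and $L=D\mathcal A(U_0)$. For $0<\eta\le1/K$ and
$0\le\lambda\le1$, define a map on $V\oplus H'$ by
\[
  F(x_0,x')=\Big(-\eta^{-1}L^{-1}\big[\mathcal A(U_0+\eta x_0)-\eta Lx_0\big]-\eta L^{-1}Sx',\ \
  \lambda\eta\,\mathcal R(U_0+\eta x_0)\Big),
\]
and let $E_0$ project onto $V$. Since $\mathcal A(U_0)=0$, the bracket contains only terms of
degree at least two in $\eta x_0$. All coefficients of $F$ are therefore $O(\eta)$. Fix $\eta$ so
that $F$, with the vector $(\eta g,0)$, is a $(q,\frac1{10})$-system.

Equation \eqref{eq:system} at $\z=\y$ says that $U_0+\eta x_0$ solves \eqref{eq:general} at
$\lambda\eta^3\y$. The branch $U$ thus gives a continuous solution of \eqref{eq:system} that
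vanishes at $\y=\bm0$. It cannot leave the unit ball, because every solution in that ball has
norm at most $1/10$. With $\tau=\eta^3$ we conclude that
\begin{equation}\label{eq:small}
  u(t\,\cdot)-u(\bm0)\in\Q(q,\tfrac1{10})\qquad(0\le t\le\tau).
\end{equation}

\emph{Holomorphy in $t$.} Fix $\y\in\Gamma$ and $t_0\in[-1,1]$, and let $L_0$ be the
linearization at $U(t_0\y)$. There are $c_1,c_2>0$ such that, for complex $t$ with $|t-t_0|<c_2$,
\[
  U\mapsto U-L_0^{-1}\Big(\mathcal A(U)+tS\sum_iy_iE_i\mathcal R(U)\Big)
\]
is a contraction of the closed ball of radius $c_1$ about $U(t_0\y)$ into its interior. The fixed
point is holomorphic in $t$. By continuity it equals $U(t\y)$ when $t\in[-1,1]$, so these local
extensions agree on overlaps. Hence $t\mapsto u(t\y)$ extends holomorphically, with a bound $C$,
to the $c_2$-neighborhood $\Omega$ of $[-1,1]$.

\emph{Extrapolation.} Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$
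and $\chi'(0)>0$. It is real and increasing on $[-1,1]$. Put $s_*=\chi(1)$, and fix
$0<\delta\le\chi(\tau)$ with $\beta=s_*/(1-\delta)<1$. Interpolate $u(t\y)$, as a function of
$\chi(t)$, at the nodes $\chi(t_j)=j\delta/n$ for $0\le j\le n$. Hermite's remainder formula gives
\[
  \Big|u(\y)-\sum_{j=0}^n\alpha_j\,u(t_j\y)\Big|\le\frac{C\beta^{n+1}}{1-s_*},
\]
where the Lagrange weights $\alpha_j$ do not depend on $\y$ and satisfy
\[
  \sum_{j=0}^n|\alpha_j|\le\sum_{j=0}^n\frac{(n/\delta)^n}{j!\,(n-j)!}\le(2e/\delta)^n .
\]
Take $n=O(\log(1/\epsilon))$ so that the remainder is at most $\epsilon/2$. By \eqref{eq:small},
Theorem \ref{thm:main} with $h=1$ approximates each $u(t_j\,\cdot)$ with error
$\frac\epsilon2(\delta/2e)^n\ge\epsilon^{C}$. The combination of these $n+1$ networks with the
weights $\alpha_j$ has the stated properties.
\end{proof}

\subsection{Lower bounds}

Unless stated otherwise, $\mu$ is now the uniform probability measure. No restriction is placed
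on the weights of the networks.

\begin{theorem}\label{thm:lower}
Let $q\ge1$ and $0<\theta<1$. There is $c>0$ such that, for each sufficiently small $\epsilon$,
some $u\in\Q(q,\theta)$ has the following property. Every network with
$\|u-u_{NN}\|_{L^2(\mu)}\le\epsilon$ satisfies
\[
  \comp(u_{NN})\cdot\dep(u_{NN})\ge c\,\epsilon^{-2(q+1)}\log^{-2}(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Put $k=q+1$, and consider the $k$-linear forms $T$ on $\mathbb C^N$ with coefficients $\pm1$. For
random signs and fixed real unit vectors, Hoeffding's inequality gives
$\mathbb P(|T(v_1,\dots,v_k)|>t)\le2e^{-t^2/2}$. Take a union bound over $\frac1{2k}$-nets of the
real spheres, and split complex vectors into real and imaginary parts. This shows that at least
half of the forms satisfy $\|T\|\le C_k\sqrt N$. A Hamming ball of radius $N^k/4$ contains at most
a fraction $e^{-N^k/8}$ of all forms. We can therefore select at least $\frac12e^{N^k/8}$ forms
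with $\|T\|\le C_k\sqrt N$, any two of which differ in at least $N^k/4$ coefficients.

Let $\y=(\y^1,\dots,\y^k)$ with $\y^j\in[-1,1]^N$. Put $\gamma=\theta/(2q)$ and
$\bm e=N^{-1/2}(1,\dots,1)$. The equations
\[
  x_j=\gamma\diag(\y^j)\bm e\quad(j\le q),\qquad
  x_k=\frac\gamma{C_k\sqrt N}\diag(\y^k)\,T(x_1,\dots,x_q,\cdot)
\]
form a $(q,\theta)$-system. Its output $\langle x_k,\bm e\rangle$ is
\[
  u_T(\y)=\gamma^kC_k^{-1}N^{-(k+1)/2}\,T(\y^1,\dots,\y^k).
\]
The monomials of $T$ are orthogonal and have norm $3^{-k/2}$. The selected $u_T$ are thus at
mutual distance at least $c_0N^{-1/2}$, where $c_0=c_0(q,\theta)$. Choose
$N=\lfloor(c_0/3\epsilon)^2\rfloor$.

Suppose each selected $u_T$ is within $\epsilon$ of a network whose complexity times depth is at
most $W$. We may assume $2\le W\le N^k$. After clipping to $[-1,1]$, these networks are
$\epsilon$-separated in $L^2(\mu)$, and hence $\epsilon^2/2$-separated in $L^1(\mu)$. They use at
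most $(W+kN)^{CW}$ architectures. A ReLU architecture with $p$ parameters and depth $L$ has
pseudo-dimension $O(pL\log p)$ \cite{BHLM}, and clipping does not increase it. A class of
$[0,1]$-valued functions of pseudo-dimension $D$ contains at most $e(D+1)(2e/\delta)^D$ functions
that are $\delta$-separated in $L^1(\mu)$ \cite{Haussler}. Taking logarithms of the resulting
count gives $N^k\le CW\log^2N$, which is the claim.
\end{proof}

Theorem \ref{thm:main} is therefore optimal up to logarithms for every admissible $h$. Depth never
exceeds complexity, so for odd $q$ the optimal complexity among networks of all depths is
$\epsilon^{-(q+1)}$ up to logarithms. When $q=1$, the diffusion equation itself shows this.

\begin{corollary}\label{cor:diffusion}
Fix $0<\vartheta<1/10$. Consider all outputs of \eqref{eq:diffusion} with $f$ and $g$ of norm at
most $1$. For small $\epsilon$, the complexity needed in the worst case to reach accuracy
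$\epsilon$ lies between $c\,\epsilon^{-2}$ and $C\epsilon^{-2}\log^5(1/\epsilon)$, where $c$ and
$C$ depend only on $\vartheta$.
\end{corollary}

\begin{proof}
For the upper bound use Lemma \ref{lem:linear} and Theorem \ref{thm:main} with
$h=\lfloor\epsilon^{-2}\rfloor$. For the lower bound take $a_0=1$ and
$\psi_i=\vartheta\bm1_{B_i}$, with disjoint balls $B_i$. Choose real $\varphi_i\in C_c^\infty(B_i)$
with $\|\nabla\varphi_i\|^2_{L^2}=1/d$, and put $g=\sum_i\varphi_i$ and $f=-\Delta g$. Then
\[
  U(\y)=\sum_{i=1}^d\frac{\varphi_i}{1+\vartheta y_i},\qquad
  u(\y)=\frac1d\sum_{i=1}^d\frac1{1+\vartheta y_i}.
\]
A network of complexity at most $d/2$ ignores at least half of the inputs. Its squared error is
then at least $\operatorname{Var}((1+\vartheta y_1)^{-1})/(2d)$. Take $d$ to be a small multiple
of $\epsilon^{-2}$.
\end{proof}

The same example explains the setting of this paper. It rules out any dimension-free rate for $u$
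in $L^\infty(\Gamma)$, and for the whole solution in $L^2(\mu;V)$.

\begin{corollary}\label{cor:analytic}
Fix $0<\theta<1$. Consider the functions that are real on $\Gamma$, are holomorphic and bounded
by $1$ for $|\z|_\infty<1/\theta$, and hence satisfy \eqref{eq:coeff}. There are no $C$ and $s$
independent of $d$ such that networks of complexity $C\epsilon^{-s}$ approximate all of them to
every accuracy $\epsilon$.
\end{corollary}

\begin{proof}
The class contains $\Q(q,\theta)$, so Theorem \ref{thm:lower} forces $s\ge q+1$ for every $q$.
\end{proof}

We next compare with polynomials. Let $\sigma_M(u)$ be the distance in $L^2(\mu)$ from $u$ to the
sums of $M$ products $\prod_i\varphi_i(y_i)$, with arbitrary square integrable factors. It is a
lower bound for the best $M$-term error in every tensor product basis or frame. Let
$\mathcal S(\Theta)$ be the class of amplitudes $u=\re\langle\phi(T),\phi_1\rangle$ of
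\[
  \ii\partial_t\phi=-\partial_x^2\phi+\sum_{i=1}^dy_iV_i(x,t)\phi,\qquad
  x\in\mathbb R/2\pi\mathbb Z,\qquad\phi(0)=\phi_0 .
\]
Here $d$ and $T$ are arbitrary, $\phi_0$ and $\phi_1$ are unit vectors in $L^2$, the $V_i$ are
real, and $\sum_i|V_i(x,t)|\le v(t)$ with $\int_0^Tv\le\Theta$.

\begin{proposition}\label{prop:schrodinger}
For every $\Theta>0$, each $u\in\mathcal S(\Theta)$ is approximated to accuracy $\epsilon<1/2$ by
a network of complexity at most $C_\Theta\,\epsilon^{-2}\log^5(1/\epsilon)$. On the other hand,
for every $s>0$ there is $c_s>0$ such that
\[
  \sup_{u\in\mathcal S(1)}\sigma_M(u)\ge c_sM^{-s}\qquad\text{for all }M\ge1.
\]
\end{proposition}

Appendix \ref{app:schrodinger} contains the proof.

\begin{remark}\label{rem:theta}
Some bound on $\theta$ is needed in Theorem \ref{thm:main}, as the classical address function
shows. Let $y_1,\dots,y_k$ and $y'_\alpha$, $\alpha\in\{0,1\}^k$, be independent random signs. On
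$\mathbb C^{\{0,1\}^k}$ let $\bm e$ be the constant unit vector, $Q$ the orthogonal
Walsh--Hadamard matrix, and $D=\prod_j\diag(y_j^{\alpha_j})_\alpha$. Then $QD\bm e$ is a
coordinate vector with a uniformly distributed index $\alpha(\y)$, and
\[
  \langle DQ\diag(\y')QD\bm e,\bm e\rangle=y'_{\alpha(\y)}.
\]
Give each of the $2k+1$ diagonal factors its own block of unknowns, with $\|f\|=\theta-\theta^2$
and $\|B_1\|=\theta^2$. This realizes $(\theta-\theta^2)\theta^{4k}y'_{\alpha(\y)}$ in
$\Q(1,\theta)$. A network of complexity at most $2^{k-1}$ ignores half of the $y'_\alpha$ and has
relative error at least $2^{-1/2}$. The exponent of $1/\epsilon$ is therefore at least
$\log2/(4\log(1/\theta))$, which is unbounded as $\theta\to1$.
\end{remark}

\section{Conclusions}

For scalar outputs in mean square, deep networks reach algebraic rates for parametric equations
without any decay of the parametric expansion. When the fluctuations are small, the optimal
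exponent is set by the degree of the equation. Coefficient bounds do not record this degree, so
the rate is out of reach of an analysis based on them.

Several questions remain. The threshold $1/10$ has not been optimized, and we do not know the
best exponent above it. For $q\ge2$ our lower bound uses abstract equations, so a particular PDE
may admit a better rate. For even $q$ and unrestricted depth, the exponent of the complexity is
only located between $q+1$ and $q+2$. Finally, our theorems assert that good networks exist, and
do not show that training finds them.

\appendix

\section{Proof of Lemma \ref{lem:matrix}}\label{app:matrix}

\begin{proof}
By shifting and rescaling $A$ and $x$, at a cost of $O(m+n)$ and a constant factor in $\delta$,
we may assume that all their entries lie in $[0,1]$.

Let $\eta=\delta/n$ and $\chi(t)=(\sigma(t+\eta)-\sigma(t))/\eta$. Then $\chi(t)=1$ for $t\ge0$
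and $\chi(t)=0$ for $t\le-\eta$. Suppose $t\in[0,2^B)$ has fractional part at most $1-\eta$. The
recursion $t\leftarrow t-2^j\chi(t-2^j)$, for $j=B-1,\dots,0$, produces the binary digits of
$\lfloor t\rfloor$ exactly. It has complexity and depth $O(B)$.

Let $p=\lceil\log_2(2n/\delta)\rceil$. If $\xi$ is uniform on $[0,1)$, the probability that some
$2^px_j+\xi$ has fractional part greater than $1-\eta$ is at most $\delta$. By Fubini's theorem we
can fix $\xi$ so that this happens only for $x$ in a set of measure at most $\delta$. Outside that
set, the recursion computes the integers $k_j=\lfloor2^px_j+\xi\rfloor$ with total complexity
$O(np)$. Put
\[
  a_{ij}=\lfloor2^pA_{ij}\rfloor,\qquad s_i=\sum_ja_{ij}k_j .
\]
Then $|4^{-p}s_i-(Ax)_i|\le2n2^{-p}\le\delta$, and $0\le s_i<2^B$ for an integer $B=O(L)$.

Divide the rows into $\lceil m/h\rceil$ groups of at most $h$ rows. For a group with rows
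$i_0,i_1,\dots$, a single node with $n$ weights computes the integer
\[
  \sum_j\Big(\sum_l2^{Bl}a_{i_lj}\Big)k_j=\sum_l2^{Bl}s_{i_l}.
\]
Extracting its binary digits recovers every $s_{i_l}$, with depth $O(hB)$. The total complexity
is $O(np+n\lceil m/h\rceil+mB)$.
\end{proof}

\section{Proof of Proposition \ref{prop:schrodinger}}\label{app:schrodinger}

\begin{proof}
\emph{Networks.} Let $\vartheta=1/20$. On $(T,T+1]$ put $V_i=0$ and $v=1$, and let
$m(t)=\int_0^tv$. We work in $L^2$ of the space-time measure $e^{-2m(t)/\vartheta}v(t)\,dx\,dt$.
Duhamel's formula has the form required in Lemma \ref{lem:linear}, with
\[
  \psi_i=\frac{\vartheta V_i}v,\qquad f=e^{\ii t\partial_x^2}\phi_0,\qquad
  (\mathcal K\varphi)(t)=-\frac{\ii}\vartheta\int_0^te^{\ii(t-t')\partial_x^2}\varphi(t')v(t')\,dt' .
\]
We have $\|f\|\le1$, and Young's convolution inequality in the variable $m$ gives
$\|\mathcal K\|\le1$. The amplitude $\langle\phi(T),\phi_1\rangle$ is the inner product of $\phi$
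with
\[
  g=e^{2m(t)/\vartheta}\,\bm1_{t>T}\,e^{\ii(t-T)\partial_x^2}\phi_1,
  \qquad\|g\|\le e^{(\Theta+1)/\vartheta}.
\]
Thus $c_\Theta u\in\Q(1,\frac1{10})$, and Theorem \ref{thm:main} applies with
$h=\lfloor\epsilon^{-2}\rfloor$.

\emph{Polynomials.} Let $k$ be even and $N$ odd, and write $\mathrm e(n)=\exp(2\pi\ii n/N)$. Free
evolution for the time $2\pi/N$ has the Fourier multiplier $\mathrm e(-n^2)$, which is
$N$-periodic. It is therefore a combination of the translations by $2\pi j/N$, $j\in\mathbb Z_N$,
with the coefficients
\[
  h_j=\frac1N\sum_{n\in\mathbb Z_N}\mathrm e(nj-n^2)=\gamma N^{-1/2}\,\mathrm e(cj^2).
\]
Here $4c\equiv1\pmod N$, and $|\gamma|=1$ by the formula for Gauss sums.

Normalize the measure on the circle, divide the circle into $N$ equal arcs, and take
$\phi_0=\phi_1=1$. Let $[0,T]$ consist of $k$ pulses of length $\eta$, separated by gaps of length
$2\pi/N$. Let $V_{l,j}$ equal $1/(k\eta)$ on arc $j$ during pulse $l$, and zero elsewhere. Then
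$\Theta=1$ is admissible. As $\eta\to0$, the evolution during pulse $l$ converges strongly to
multiplication by $e^{-\ii y_{l,j}/k}$ on arc $j$. By dominated convergence, the complex
amplitude converges in $L^2(\mu)$ to
\[
  A(\y)=\frac1N\sum_{\bm j\in\mathbb Z_N^k}\ \prod_{l=1}^{k-1}h_{j_{l+1}-j_l}\
        \prod_{l=1}^ke^{-\ii y_{l,j_l}/k}.
\]
Taking also $\phi_1=\ii$, we see that $\re A$ and $\im A$ lie in the closure of $\mathcal S(1)$.

Write $e^{-\ii y/k}=\text{const}+\varsigma\,\xi(y)$, where $\xi$ has mean $0$ and norm $1$, and
$\varsigma=\varsigma(k)>0$. The functions $\prod_l\xi(y_{l,j_l})$ are orthonormal. Arrange the
coefficients of a function against them in a matrix with rows $(j_1,j_3,\dots,j_{k-1})$ and
columns $(j_2,j_4,\dots,j_k)$. A product of univariate functions gives a matrix of rank at most
one. For $A$, up to unimodular row and column factors, the entries are
\[
  \varsigma^kN^{-(k+1)/2}\,
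  \mathrm e\big(-2c\,[\,j_2(j_1+j_3)+\dots+j_{k-2}(j_{k-3}+j_{k-1})+j_kj_{k-1}]\big).
\]
The map $(j_1,j_3,\dots,j_{k-1})\mapsto2c\,(j_1+j_3,\dots,j_{k-3}+j_{k-1},j_{k-1})$ is a bijection
of $\mathbb Z_N^{k/2}$. The matrix is thus a multiple of a permuted Fourier matrix. It has
$N^{k/2}$ equal singular values and squared Frobenius norm $\varsigma^{2k}/N$.

If $4M\le N^{k/2}$, its squared distance from the matrices of rank at most $2M$ is at least
$\varsigma^{2k}/(2N)$. Bessel's inequality then gives
\[
  \sigma_M(\re A)^2+\sigma_M(\im A)^2\ge\frac{\varsigma^{2k}}{2N}.
\]
With the least odd $N\ge(4M)^{2/k}$, we obtain
$\sup_{u\in\mathcal S(1)}\sigma_M(u)\ge c_kM^{-1/k}$. It remains to choose an even $k\ge1/s$.
\end{proof}

\end{document}
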